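# Coalition formation beyond agent types: a trichotomy for hereditary classes of fleets

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks which fleets of robots make coalition formation for task allocation easy, whatever the tasks are. A fleet is the 0/1 matrix recording which agent can perform which service. For the service model, we classify every class of fleets that is closed under deleting agents, deleting services and duplicating agents. If triangular submatrices have bounded order, an optimal coalition structure can be found in polynomial time. If only identity submatrices have bounded order, the problem is NP-hard and, under the Exponential Time Hypothesis, has no polynomial time constant factor approximation. It does have an $O(\log n)$-approximation for $n$ agents and a quasi-polynomial time approximation scheme. All remaining classes inherit the known $m^{1-\epsilon}$ inapproximability for $m$ tasks. The first case extends Service and Adams' algorithm for a fixed number of agent types. It allows each robot to have lost a bounded number of its type's services, so that no two robots need be alike. In contrast, when the same classes describe 0/1 holdings in the resource model, the problem is NP-hard whenever the number of types is unbounded.

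**Keywords** Coalition formation · Task allocation · Multi-robot · Complexity classification

## 1 Introduction

A team of robots usually outlasts any one mission. Its tasks change daily, while its capabilities are set by whoever builds and maintains it. It is therefore useful to know which teams can be divided into coalitions efficiently, no matter which tasks arrive.

Service and Adams [15] gave one answer. They showed that coalition formation is hard to approximate in general, but that dynamic programming solves it when the agents belong to a fixed number of types. This holds in the service model, where each agent performs one service, and in the resource model, where a coalition pools its members' resources. Their final footnote observes that treating robots of one type as identical ignores differences such as wear and tear.

This matters for the running time. Take $n$ identical robots and let each lose one service, a different one for each robot. There are now $n$ types, and the dynamic program takes exponential time. Has the problem become hard, or has only the algorithm failed?

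The answer depends on the model. In the resource model this fleet already makes the problem NP-hard. In the service model the problem remains polynomial for any fixed number of original types and any fixed number of lost services per robot.

Both facts belong to a general classification. The *height* of a fleet is the largest order of a submatrix with ones on the diagonal and zeros below it, where rows and columns may be reordered. Its *breadth* is the largest order of an identity submatrix. For classes closed under deleting agents, deleting services and duplicating agents, the service model has exactly three cases.

| Class of fleets | Algorithms | Hardness |
|---|---|---|
| Bounded height | Exact, in polynomial time | None |
| Bounded breadth, unbounded height | Factor $O(\log n)$ in polynomial time; factor $1+\epsilon$ in quasi-polynomial time | NP-hard; no constant factor in polynomial time under the Exponential Time Hypothesis (ETH) |
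| Unbounded breadth | Factor $m$ [15] | NP-hard within $m^{1-\epsilon}$ [15] |

No bound is placed on coalition size or on the number of services. The main technical result is the exact algorithm in the first row. It replaces the fleet by a sample of constant size. Sampling normally loses exactness, but we show that every feasibility constraint is either evaluated without error or has enough slack to absorb the error.

Section 2 reviews earlier work and Sect. 3 fixes the definitions. Section 4 states the classifications and proves the hardness results. The algorithms appear in Sect. 5, and Sect. 6 lists what remains open.

## 2 Related work

Shehory and Kraus [16] studied task allocation by coalitions that pool resources, and Vig and Adams [17] introduced the service model for robots. Aziz et al. [2] study a related multi-robot problem with budgets.

One common restriction limits coalitions to $k$ agents. Service and Adams [15] gave a $(k+1)$-approximation for this case and a reduction from $k$-set packing. For large $k$, that problem cannot be approximated within $k/(4+\epsilon)$ unless $NP\subseteq BPP$ [18]. Guarantees of this kind must therefore deteriorate linearly with coalition size.

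Two other lines of work are closer to this paper.

### 2.1 Agent types and multidimensional knapsack

Service and Adams' algorithm takes $O(n^{2j}m)$ time for $j$ types. Aziz and de Keijzer [3] give polynomial algorithms for coalition structure generation with a constant number of known player types, including skill games with a constant number of skills. These restrictions bound the number of distinct rows of the capability matrix. We know of no earlier classification by that matrix, nor of an exact polynomial algorithm for arbitrary tasks that allows unboundedly many distinct rows.

If every agent can perform only one service, the service model is multidimensional knapsack with budgets written in unary. Doron-Arad et al. [6] prove running time lower bounds for that problem. Like their reductions, ours tests equality by a pair of opposite inequalities. Our approximation scheme uses the standard techniques of guessing the most valuable items [8] and separating large from small items at each of logarithmically many scales [5].

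### 2.2 Forbidden submatrices

Height and breadth are known parameters. In the terminology of Fabiański et al. [7], they are the semi-ladder index and the co-matching index of the relation "cannot perform". The Ramsey arguments in Sect. 4 are also known [4,7].

Fabiański et al. obtain algorithms when the relation between candidate solutions and constraints has bounded semi-ladder index. That condition fails here. In the fleet of Sect. 1, which has height two, a task demanding $n$ agents for one service violates only the constraint for that service. These tasks and constraints form a co-matching of order $n$.

Our exact algorithm borrows exhaustive sampling [1] and adapts Nagamochi and Ibaraki's decomposition of a graph into forests [13]. Its partition lemma is similar in spirit to the regularity lemma for stable graphs [12], but its errors are measured against the slack of a matching.

## 3 Problem description

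There are $n$ agents, $m$ tasks and a set $\mathcal S$ of $p$ services. The *fleet* is an $n\times p$ matrix of zeros and ones, given explicitly. Task $t$ has a rational utility $u_t\ge0$ and a nonnegative integer demand $d_t(s)$ for each $s\in\mathcal S$. For a set $T$ of tasks and $X\subseteq\mathcal S$, write $u(T)=\sum_{t\in T}u_t$ and $d_T(X)=\sum_{t\in T}\sum_{s\in X}d_t(s)$.

**Definition 1** (Service Model) Agent $a$ can perform service $s$ if entry $(a,s)$ is one. Task $t$ has $d_t(s)$ *slots* of service $s$. A set of tasks is *satisfiable* if all of its slots can be given to distinct agents able to perform them.

**Definition 2** (0/1 Resource Model) Entry $(a,s)$ is the amount of resource $s$ held by $a$. A set of tasks is *satisfiable* if its members can be given disjoint coalitions such that the coalition of each task $t$ holds at least $d_t(s)$ units of every resource $s$.

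In both models the goal is a satisfiable set of maximum utility, and this maximum is denoted by $OPT$. The service model is meant unless stated otherwise.

**Definition 3** (Height and Breadth) The *height* of a fleet is the largest $r$ for which there are agents $a_1,\dots,a_r$ and services $s_1,\dots,s_r$ such that each $a_i$ can perform $s_i$ but no $s_l$ with $l<i$. The *breadth* is defined in the same way, with $l\ne i$ in place of $l<i$.

A class of fleets is *hereditary* if it is closed under deleting agents, deleting services, duplicating agents, and reordering rows and columns. A fleet is *nested* if its services can be ordered so that each agent performs exactly the services from some position onward. The *staircase* is the square fleet in which agent $i$ performs service $l$ if and only if $l\ge i$. Every nested fleet arises from a staircase by deleting and duplicating agents.

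Let $N(X)$ be the set of agents that can perform at least one service in $X$. By Hall's theorem, $T$ is satisfiable if and only if

$$d_T(X)\le |N(X)|\qquad\text{for all }X\subseteq\mathcal S. \tag{1}$$

This can be tested by bipartite matching.

The *closure* of $X$ is $\overline X=\{s:N(\{s\})\subseteq N(X)\}$, and $X$ is *closed* if $\overline X=X$. Intersections of closed sets are closed, and a closed set containing $X$ contains $\overline X$. Since $N(\overline X)=N(X)$, it suffices to check (1) on closed sets.

**Lemma 3.1** *Consider a fleet of height at most $h$ and breadth at most $b$.*

1. *A strictly increasing chain of closed sets has at most $h$ steps.*
2. *The intersection of a family of closed sets is the intersection of at most $h$ of its members.*
3. *Every set of services has a subset of size at most $b$ with the same closure. Hence there are at most $(p+1)^b$ closed sets.*

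*Proof* Given a chain $F_0\subsetneq\dots\subsetneq F_r$, choose $s_i\in F_i\setminus F_{i-1}$ and $a_i\in N(\{s_i\})\setminus N(F_{i-1})$. These choices show that $r\le h$. For the second claim, start from $\mathcal S$ and intersect only with members that shrink the current set.

For the third, take a minimal $Y\subseteq X$ with $N(Y)=N(X)$. Each service of $Y$ has an agent that performs it and no other service of $Y$, so $|Y|\le b$. ∎

## 4 Complexity results

The following theorem is the main result of the paper.

**Theorem 4.1** *Let $\mathcal C$ be a hereditary class. Consider the service model with fleets from $\mathcal C$ and arbitrary tasks.*

1. *If $\mathcal C$ has bounded height, the problem is solvable in polynomial time.*
2. *If $\mathcal C$ has bounded breadth and unbounded height, the problem has a polynomial time $O(\log n)$-approximation and a quasi-polynomial time approximation scheme. It is NP-hard and, assuming ETH, has no polynomial time constant factor approximation.*
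3. *If $\mathcal C$ has unbounded breadth, the problem is NP-hard to approximate within $m^{1-\epsilon}$ for every $\epsilon>0$.*

The hardness in the second case comes from nested fleets, so we first describe what they can express. A *block* consists of a sequence of capacities $c(1),\dots,c(P)$ and, for each task $t$, a *profile* $\alpha_t(1),\dots,\alpha_t(P)$. All of these are nondecreasing sequences of nonnegative integers. A set $T$ *fits* the block if $\sum_{t\in T}\alpha_t(i)\le c(i)$ for every $i$.

**Lemma 4.2** *Given $D$ blocks on the same tasks, with all capacities at most $C$, one can construct an instance with a nested fleet of fewer than $(C+1)^D$ agents in which a set of tasks is satisfiable if and only if it fits every block.*

*Proof* Give block $\nu$ the weight $\omega_\nu=(C+1)^{\nu-1}$, and let all sequences be zero at position $0$. Create a service $(\nu,i)$ for each position $i$ of each block $\nu$, in lexicographic order. Create $\omega_\nu(c_\nu(i)-c_\nu(i-1))$ agents that perform $(\nu,i)$ and all later services. Task $t$ demands $\omega_\nu(\alpha_{t,\nu}(i)-\alpha_{t,\nu}(i-1))$ slots of $(\nu,i)$.

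The blocks before $\nu$ contribute at most $C\sum_{\nu'<\nu}\omega_{\nu'}=\omega_\nu-1$ agents. The same sum over all blocks gives the bound on the number of agents.

In a nested fleet, $N(X)$ depends only on the last service of $X$. Hence (1) needs to be checked only on initial segments. If $T$ fits every block, each of these inequalities is a weighted sum of block inequalities, and so it holds.

Suppose that $T$ violates position $i$ of block $\nu$. Its demand on the initial segment ending at $(\nu,i)$ is at least $\omega_\nu(c_\nu(i)+1)$. At most $\omega_\nu c_\nu(i)+\omega_\nu-1$ agents can serve that segment, so $T$ is not satisfiable. ∎

We use the following theorem of Guruswami et al. [10]. Assuming ETH, there is a constant $\beta>0$ such that no algorithm running in time $\psi(k)|\Gamma|^{O(1)}$, for any computable $\psi$, solves this problem: given a binary constraint satisfaction instance $\Gamma$ with $k$ variables over an alphabet $\Sigma$, distinguish the case that $\Gamma$ is satisfiable from the case that every assignment satisfies at most a $1-\beta$ fraction of its constraints.

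**Theorem 4.3** *The service model with nested fleets is NP-hard. Assuming ETH, it has no polynomial time approximation within any constant factor.*

*Proof* Take an independent set instance with edges $e_1,\dots,e_P$ and target size $k$. Create a task of utility one for each vertex $v$. Use a single block with $c(i)=ki+1$, where $\alpha_v(i)=i+1$ if $v\in e_i$ and $\alpha_v(i)=i$ otherwise. A set of exactly $k$ tasks fits if and only if its vertices are independent. Subsets of satisfiable sets are satisfiable, so Lemma 4.2 proves NP-hardness.

Now suppose that there is a polynomial time $\kappa$-approximation, and fix $r$ with $(1-\beta)^r<1/\kappa$. Let $\Gamma$ have constraint set $E$, and assume $|\Sigma|\ge2$. For a set $U$ of variables, let $w_U$ count the tuples in $E^r$ whose variables make up exactly $U$. Call $U$ a *group* if $w_U>0$, which implies $|U|\le2r$.

For each group $U$ and each assignment $\phi:U\to\Sigma$ satisfying all constraints within $U$, create a task $(U,\phi)$ of utility $w_U$. We use two kinds of blocks, and any profile not specified is zero.

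For each group, use a block with one position, capacity one, and profile one for the group's tasks. This permits at most one task from the group.

For each pair of distinct groups $U,U'$, use a block with $2B$ positions, where $B=2r\lceil\log_2|\Sigma|\rceil$. For a task of either group, encode its assignment to $U\cap U'$ in $B$ bits and append their complements, obtaining $\lambda\in\{0,1\}^{2B}$. Tasks of $U$ have profile $i+\lambda_i$, tasks of $U'$ have profile $i+1-\lambda_i$, and the capacity is $2i+1$. All these sequences are nondecreasing.

A single task always fits this block. A task of $U$ with string $\lambda$ and a task of $U'$ with string $\lambda'$ fit together exactly when $\lambda\le\lambda'$ in every coordinate. Both strings contain $B$ ones, so this means $\lambda=\lambda'$.

Thus the satisfiable sets are the mutually consistent sets with at most one task per group. If $\Gamma$ is satisfiable, then $OPT=|E|^r$. In the other case, any satisfiable set extends to an assignment of all variables. That assignment satisfies every constraint in every tuple counted by the set's utility, so $OPT\le(1-\beta)^r|E|^r$. The approximation algorithm distinguishes these cases.

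There are at most $2^k|\Sigma|^{2r}$ tasks and at most $4^k$ blocks. The number of agents is less than $(4B+2)^{4^k}$. Since $B=O(\log|\Sigma|)$, this is at most a computable function of $k$ times $|\Sigma|$. The resulting running time contradicts the theorem of Guruswami et al. ∎

*Proof of Theorem 4.1* The algorithms are Theorems 5.1, 5.6 and 5.7 below. In the third case $\mathcal C$ contains every identity matrix, and the reduction in [15, Theorem 4.3] produces only such fleets.

In the second case, take a long sequence as in the definition of height. Color each pair $i<l$ according to whether $a_i$ can perform $s_l$. By Ramsey's theorem there is a large monochromatic set of indices, which gives an identity matrix or a staircase. Since the breadth is bounded, $\mathcal C$ contains arbitrarily large staircases, and hence all nested fleets. Theorem 4.3 applies. ∎

The resource model has a smaller tractable region. Unless $P=NP$, Service and Adams' algorithm already covers every tractable hereditary class.

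**Theorem 4.4** *Let $\mathcal C$ be a hereditary class. The 0/1 resource model with fleets from $\mathcal C$ is solvable in polynomial time if these fleets have a bounded number of distinct rows, and is NP-hard otherwise.*

*Proof* The first statement is [15, Sect. 5.1]. For the second, start from $2^r$ distinct rows. For $i=1,\dots,r$, choose a column $s_i$ on which the remaining rows differ, take a row $a_i$ from the smaller side, and keep the other side. Entry $(a_l,s_i)$ then differs from entry $(a_i,s_i)$ for every $l>i$.

The pigeonhole principle and Ramsey's theorem give arbitrarily large square submatrices that are constant on the diagonal, constant above it and constant below it. The value below differs from the value on the diagonal. Consequently $\mathcal C$ contains all identity matrices, all staircases, or all complements of identity matrices.

For identity matrices the two models coincide, so the problem is NP-hard.

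For staircases, take the single block instance from Theorem 4.3 and let task $t$ require $\alpha_t(i)$ units of resource $i$. A coalition meets this requirement exactly when it contains at least $\alpha_t(i)$ members of $N(\{i\})$ for every $i$. This is Hall's condition for the coalition to fill the slots of the original task. The two instances therefore have the same satisfiable sets.

For complements of identity matrices, reduce from exact cover by 3-sets [9] on $3q\ge6$ elements. Each element $x$ gives a resource $x$ and an agent holding every resource except $x$. Each triple gives a task of utility one that requires three units of every resource outside the triple. Such a task needs at least three agents, and three agents suffice exactly when they correspond to its triple. Thus $q$ tasks can be satisfied if and only if an exact cover exists. ∎

## 5 Restricted classes of fleets

Throughout this section, discard tasks that have zero utility or cannot be satisfied alone. Set aside tasks with no slots, since they can be added to any solution. Delete services that no agent can perform. The empty set is then closed, and each task has between one and $n$ slots.

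### 5.1 Bounded height

**Theorem 5.1** *For fleets of height at most $h$, the service model can be solved exactly with $(n+p)^{O(h^{14})}m$ arithmetic operations.*

The algorithm divides the services into a few cells and represents the agents working in each cell by a small sample. A constraint in (1) that does not cut through any cell is evaluated exactly. The cells are chosen so that the optimum has slack in all other constraints. A short summary of each partial solution then preserves a $1/h$ share of that slack, which covers the sampling error.

#### *5.1.1 Dividing the services into cells*

Fix a satisfiable set $T$ and a matching of agents to its slots. Let $A$ be the set of matched agents, and let $\mu(a)$ be the service performed by $a\in A$. Define

$$A(X)=\{a\in A:\mu(a)\in X\},\qquad L(X)=(N(X)\cap A)\setminus A(X).$$

Then $|A(X)|=d_T(X)$. The agents in $L(X)$ could work in $X$ but are working elsewhere, so $|L(X)|$ is a lower bound on the slack in (1).

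A sequence of pairs of closed sets $(M_1,J_1),\dots,(M_q,J_q)$ defines disjoint *cells* $K_i$ by

$$R_1=\mathcal S,\qquad K_i=(R_i\cap M_i)\setminus J_i,\qquad R_{i+1}=R_i\setminus K_i .$$

A set *splits* a cell if it contains some, but not all, of the cell's services. Let $\eta=1/(8h^4)$.

**Lemma 5.2** *There is a sequence of $q\le h^2$ pairs of closed sets such that every cell has positive demand under $T$, $d_T(R_{q+1})=0$, and every closed set $F$ that splits $K_i$ satisfies*

$$|L(F)|\ge\eta\, d_T(R_i).$$

*Proof* We construct one cell per round until no demand remains, and then bound the number of rounds.

*One round.* Suppose $w_i=d_T(R_i)>0$. Call a closed set $F$ *tight* in round $i$ if $|L(F)|<\eta w_i$. In particular, $\mathcal S$ is tight. Let $M(s)$ be the intersection of the tight sets containing $s$. Note that $s'\in M(s)$ implies $M(s')\subseteq M(s)$. The definition of $L$ gives $L(F\cap F')\subseteq L(F)\cup L(F')$, so Lemma 3.1 yields $|L(M(s))|\le h\eta w_i$.

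Set $G_0=\emptyset$. While $R_i\not\subseteq G_{l-1}$, choose $x_l\in R_i\setminus G_{l-1}$ with $M(x_l)$ minimal under inclusion, and put

$$P_l=(R_i\cap M(x_l))\setminus G_{l-1},\qquad G_l=\overline{G_{l-1}\cup M(x_l)}.$$

This process takes at most $h$ steps. By minimality, $M(s)=M(x_l)$ for every $s\in P_l$. Hence no tight set splits $P_l$.

Let $V=\bigcup_l L(M(x_l))$, so that $|V|\le h^2\eta w_i$. The set $G_l$ contains $M(x_1),\dots,M(x_l)$, and $N(G_l)$ is the union of their neighborhoods. Therefore $L(G_l)\subseteq V$.

Consider $a\in A(R_i)\setminus V$, and let $l$ be the first index with $\mu(a)\in G_l$. Then $a\in N(M(x_{l'}))$ for some $l'\le l$. Since $a\notin V$, we have $\mu(a)\in M(x_{l'})$. This forces $l'=l$ and $\mu(a)\in P_l$.

The sets $P_l$ thus carry demand at least $w_i-|V|\ge w_i/2$ in total. Choose one of greatest demand and set $(M_i,J_i)=(M(x_l),G_{l-1})$. The cell $K_i=P_l$ has the required splitting property, and

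$$|A(K_i)|\ge \frac{w_i}{2h},\qquad |L(M_i)|\le h\eta w_i,\qquad |L(J_i)|\le h^2\eta w_i. \tag{2}$$

*The number of rounds.* Suppose that rounds $1,\dots,h^2+1$ all occur. For each such $i$, choose $a_i\in A(K_i)$ outside $L(J_i)$ and outside every $L(M_{i'})$ with $i<i'\le h^2+1$. This is possible by (2): the $w_i$ decrease, so at most $(h^2+h^3)\eta w_i\le w_i/(4h)$ agents are excluded. Put $s_i=\mu(a_i)$.

We claim that if $i<i'$ and $a_i$ can perform $s_{i'}$, then $M_i\subsetneq M_{i'}$.

For the inclusion, $a_i$ belongs to $N(M_{i'})$ but not to $L(M_{i'})$, so $s_i\in M_{i'}$. The set $M_{i'}$ is an intersection of sets that are tight in round $i'$. All of them contain $s_i$ and are also tight in round $i$. In round $i$ we have $M(s_i)=M_i$, so all of them contain $M_i$.

For strictness, $s_i\notin J_i$ and $a_i\notin L(J_i)$ imply $a_i\notin N(J_i)$. Hence $s_{i'}\notin J_i$. Since $s_{i'}\in R_i\setminus K_i$, it follows that $s_{i'}\notin M_i$. But $s_{i'}\in M_{i'}$, which proves the claim.

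Label each $i$ by the greatest number of steps in a chain of closed sets from $\emptyset$ to $M_i$. The labels lie between $1$ and $h$, so some $h+1$ indices share a label. Among these indices, the claim shows that $a_i$ can perform $s_i$ but no later $s_{i'}$. Listed in reverse order, they contradict the bound on the height. ∎

#### *5.1.2 Sampling agents and summarizing slots*

We use the following sampling theorem [11]. There is an absolute constant $C_0\ge2$ such that, for any family of subsets of a finite set with VC dimension at most $h$, a uniform independent sample of at least $C_0h/\delta^2$ points estimates the frequencies of all members to within $\delta/2$, with probability at least $1/2$.

**Lemma 5.3** *Let $0<\delta\le1$ and $g=\lceil C_0h/\delta^2\rceil$. For every nonempty set $A'$ of agents, there are a positive integer $c$ and a list of at most $2g$ agents, possibly with repetitions, such that for all $X\subseteq\mathcal S$,*

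$$\Big|\,c\cdot\#\{\text{list entries in }N(X)\}-|N(X)\cap A'|\,\Big|\le\delta|A'|.$$

*Proof* If the sets $N(X)$ shatter a set of agents, then each of those agents has a service that none of the others can perform. The VC dimension is therefore at most the breadth, and so at most $h$.

If $|A'|<g$, list all of $A'$ and take $c=1$. Otherwise take $c=\lfloor|A'|/g\rfloor$ and $g'=\lfloor|A'|/c\rfloor$, so that $g\le g'\le2g$. Choose a sample of size $g'$ from $A'$ as in the sampling theorem. Weighting its entries by $|A'|/g'$ gives error at most $\delta|A'|/2$. Weighting them by $c$ instead adds error at most $|A'|-cg'<c\le\delta|A'|/2$. ∎

Next consider a sequence of at most $n$ services. Start with $Z_1=\dots=Z_n=\emptyset$. For each term $s$ in turn, find the first $l$ with $s\notin Z_l$, place the term at position $l$, and replace $Z_l$ by $\overline{Z_l\cup\{s\}}$. Such a position exists because some $Z_l$ is still empty.

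The *summary* of the sequence consists of its length and $(Z_1,\dots,Z_n)$. When a term is appended, the new summary depends only on that term and the old summary.

**Lemma 5.4** *There are at most $(p+1)^h(n+1)^{h+1}$ summaries. If two sequences have the same summary and one has $o$ terms outside a closed set $F$, then the other has at least $o/h$ terms outside $F$.*

*Proof* Every insertion preserves $Z_1\supseteq\dots\supseteq Z_n$, because the closed set preceding $Z_l$ contains both $Z_l$ and $s$. The distinct nonempty sets in this chain all occur in a chain of the form $\overline{\{s_1\}}\subsetneq\overline{\{s_1,s_2\}}\subsetneq\cdots$, which has at most $h$ members. A summary is thus determined by at most $h$ services, at most $h$ multiplicities and its length.

Each $Z_l$ is the closure of the terms placed at position $l$. There are at most $h$ such terms, since each enlarges $Z_l$. Moreover, $Z_l\not\subseteq F$ exactly when one of them lies outside $F$. If this happens at $z$ positions, every sequence with this summary has between $z$ and $hz$ terms outside $F$. ∎

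#### *5.1.3 The dynamic program*

Set $\delta=\eta/(2h)$, so that $g=O(h^{11})$. A *plan* consists of at most $h^2$ pairs of closed sets, which define cells, and a list of at most $2g$ agents for each cell.

A plan has the following *buckets*. Each entry $a$ on the list of cell $K_i$ has an *ordinary* bucket, which accepts the services of $K_i$ that $a$ can perform. Each cell also has one *overflow* bucket, which accepts all of the cell's services. A bucket holds a sequence of at most $n$ slots, and a *state* records the summary of every bucket.

Algorithm 5.1 maintains tables that map states to sets of tasks. Whenever two entries of a table have the same state, it keeps one of greater utility.

**Algorithm 5.1** Coalition Formation for Fleets of Bounded Height

```
for each plan do
  Table ← { state with all buckets empty ↦ ∅ }
  for each task t do
    New ← Table
    for each slot of t do
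      New ← all entries obtained from an entry of New by appending
            the slot to one accepting bucket of length less than n
    end for
    Add t to every task set in New, and merge New into Table
  end for
  Test every task set in Table for satisfiability
end for
Return the best satisfiable set found
```

*Proof of Theorem 5.1* By induction over tasks and slots, the final table for a plan holds, for each reachable state, a set of greatest utility among those whose slots can be distributed to reach that state. We show that one such set is both satisfiable and optimal.

*Choosing the plan and the state.* Let $T$ be optimal, and take its cells from Lemma 5.2. The sets $A_i=A(K_i)$ partition $A$. Apply Lemma 5.3 to each $A_i$ to obtain a list and an integer $c_i$. For $X\subseteq K_i$,

$$d_T(X)\le|N(X)\cap A_i|\le c_i\cdot\#\{\text{entries of list }i\text{ in }N(X)\}+\delta|A_i|.$$

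By the deficiency form of Hall's theorem, all but at most $\delta|A_i|$ of the slots of $T$ in $K_i$ can be placed in accepting ordinary buckets, with at most $c_i$ in each. Put the rest in the overflow bucket.

This distribution reaches some state. The set $T'$ stored for that state has $u(T')\ge u(T)$, and its slots have a distribution with the same summaries. It remains to verify (1) for $T'$.

*Verifying satisfiability.* Fix a closed set $F$, and put

$$\rho_i=|N(F)\cap A_i|,\qquad z_i=d_T(F\cap K_i),\qquad z_i'=d_{T'}(F\cap K_i).$$

Then $\rho_i\ge z_i$ and $\sum_i(\rho_i-z_i)=|L(F)|$. If $F$ does not split $K_i$, the equality of bucket lengths gives

$$z_i'=z_i\le\rho_i-\frac{\rho_i-z_i}{h}. \tag{3}$$

Suppose that $F$ splits $K_i$. Let $y$ be the total length of those ordinary buckets of $K_i$ whose agents belong to $N(F)$. Each holds at most $c_i$ slots, so Lemma 5.3 gives $y\le\rho_i+\delta|A_i|$.

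Under $T$, these buckets hold at least $y-z_i$ slots outside $F$. By Lemma 5.4, under $T'$ they hold at least $(y-z_i)/h$ such slots. The cell's other ordinary buckets accept no service of $F$, and its overflow bucket holds at most $\delta|A_i|$ slots. Therefore

$$z_i'\le y-\frac{y-z_i}{h}+\delta|A_i|\le\rho_i-\frac{\rho_i-z_i}{h}+2\delta|A_i|. \tag{4}$$

Every slot of $T'$ lies in a cell. Summing (3) and (4) gives

$$d_{T'}(F)\le|N(F)|-\frac{|L(F)|}{h}+2\delta\sum_{i:\,F\text{ splits }K_i}|A_i|.$$

If no cell is split, (1) follows. Otherwise let $K_{i_0}$ be the first split cell. The last sum is at most $d_T(R_{i_0})$, which is at most $|L(F)|/\eta$ by Lemma 5.2. Since $2\delta/\eta=1/h$, we again obtain $d_{T'}(F)\le|N(F)|$.

*Running time.* By Lemma 3.1, the plans can be enumerated in $(n+p)^{O(h^{13})}$ steps. Each plan has $O(h^{13})$ buckets, and hence $(n+p)^{O(h^{14})}$ states by Lemma 5.4. There are at most $nm$ slots to process. Storing task sets by back pointers gives the stated bound. ∎

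Under ETH the exponent must grow with $h$. Doron-Arad et al. [6, Theorem 1.3] show that, for some $\zeta>0$ and all large $h$, no algorithm solves $h$-dimensional knapsack in time $O((I+W)^{\zeta h/\log h})$, where $I$ is the input length and $W$ is the largest budget. Such an instance is a service model instance with $h$ services and at most $hW$ agents.

#### *5.1.4 Worn robots*

**Corollary 5.5** *Fix $j$ and $f$. Suppose that there are $j$ sets of services, and that each agent's capabilities are obtained from one of them by removing at most $f$ services. Then the service model is solvable in polynomial time. The 0/1 resource model is NP-hard on such fleets already for $j=f=1$.*

*Proof* Take a sequence as in the definition of height, and suppose that $r$ of its agents come from the same original set. Their $r$ associated services are distinct and belong to that set. The last of these agents lacks $r-1$ of them, so $r\le f+1$. The height is therefore at most $j(f+1)$, and Theorem 5.1 applies. The hardness statement is the last reduction in the proof of Theorem 4.4. ∎

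Gaining services has a different effect from losing them. Giving each robot of an empty type one service of its own produces an identity matrix, which falls in the hardest case of Theorem 4.1.

### 5.2 Bounded breadth

When the breadth is at most $b$, a set of scarce services remains scarce as a whole: if each can be performed by at most $x$ agents, Lemma 3.1 shows that at most $bx$ agents can perform any of them. Both of our approximations use this fact. Let $\ell=\lceil\log_2 n\rceil$.

#### *5.2.1 Greedy approximation*

**Theorem 5.6** *For fleets of breadth at most $b$, the service model has a polynomial time approximation within a factor of $4b(\ell+1)$.*

*Proof* For $0\le i\le\ell$, let $W_i=\{s:|N(\{s\})|\le2^i\}$. Give task $t$ the size $\sum_i2^{1-i}d_t(W_i)$, which is positive. Since $|N(W_i)|\le b2^i$, every satisfiable set has total size at most $2b(\ell+1)$.

Conversely, every set $T$ of total size at most one is satisfiable. Given a nonempty $X$, take the least $i$ with $X\subseteq W_i$. Then $d_T(X)\le d_T(W_i)\le2^{i-1}<|N(X)|$.

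If all tasks together have size at most one, return them. Otherwise sort the tasks by decreasing utility per unit of size, and take the shortest prefix whose size exceeds one. By concavity of the fractional knapsack value, this prefix has utility at least $OPT/(2b(\ell+1))$. Its last task is satisfiable alone, and the rest of the prefix is also satisfiable. Return the better of the two. ∎

#### *5.2.2 An approximation scheme*

We use Raghavan's lattice approximation algorithm [14]. Given a matrix with $R$ rows $C_i$ and entries in $[0,1]$, and a vector $x$ with entries in $[0,1]$, it finds in deterministic polynomial time a 0/1 vector $\hat x$ such that $|C_i\hat x-C_ix|=O(\sqrt{C_ix\,\ln 2R}+\ln 2R)$ for every $i$. For $0<\epsilon<1$ it follows that

$$|C_i\hat x-C_ix|\le\epsilon\,C_ix+\Delta,\qquad\text{where }1\le\Delta=O(\epsilon^{-1}\ln2R). \tag{5}$$

**Theorem 5.7** *For fleets of breadth at most $b$ and $0<\epsilon<1/3$, a satisfiable set of utility at least $(1-3\epsilon)OPT$ can be found in time $I^{O(b^2\epsilon^{-4}\log^2I)}$, where $I$ is the input length.*

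*Proof* Take $\Delta$ as in (5) for $R=(p+1)^b+1$, and set

$$\gamma=\frac{\epsilon^2}{\Delta},\qquad \Lambda=\frac{2b(\ell+1)}{\gamma},\qquad Q=\left\lceil\frac{\Lambda+\Delta}{\epsilon}\right\rceil .$$

The algorithm tries every nonempty satisfiable set $H$ of at most $Q$ tasks, extends it as described below, and returns the best result. This finds an optimal set $T$ if $|T|\le Q$. Otherwise consider the trial in which $H$ consists of the $Q$ most valuable tasks of $T$. The least utility $v$ in $H$ is then at most $OPT/Q$.

Define the remaining capacity of $X$ by

$$r(X)=\min_{Y\supseteq X}\big(|N(Y)|-d_H(Y)\big).$$

The expression being minimized is nonnegative and submodular, and it does not increase when $Y$ is replaced by its closure. Hence $r$ is monotone and subadditive, takes values in $\{0,\dots,n\}$, and satisfies $r(\overline X)=r(X)$. By (1), a set $U$ disjoint from $H$ can be added to $H$ exactly when $d_U(X)\le r(X)$ for all $X$. Again it suffices to check closed sets.

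Let $W_i'=\{s:r(\{s\})\le2^i\}$. Lemma 3.1 and the properties of $r$ give $r(W'_i)\le b2^i$.

Call a task $t$ *large* if $d_t(F)>\gamma r(F)$ for some closed $F$. If such a task belongs to $T\setminus H$, then $r(F)\ge d_t(F)\ge1$, so $2^{i-1}<r(F)\le2^i$ for some $0\le i\le\ell$. It follows that $F\subseteq W_i'$ and $d_t(W_i')>\gamma2^{i-1}$. At most $2b/\gamma$ tasks of $T\setminus H$ can satisfy this for one value of $i$. Thus $T\setminus H$ contains at most $\Lambda$ large tasks.

Now consider the tasks outside $H$ that are not large and have utility at most $v$. Over these tasks, solve the linear program

$$\max\sum_t u_tx_t\quad\text{subject to}\quad\sum_t d_t(F)x_t\le r(F)\ \text{ for all closed }F,\qquad 0\le x_t\le1 .$$

Its value is at least $OPT-u(H)-\Lambda v$. Round $(1-\epsilon)x$ using (5), with one row of entries $u_t/v$ and, for each closed $F$ with $r(F)>0$, one row of entries $d_t(F)/(\gamma r(F))$. All entries lie in $[0,1]$.

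After rounding, each capacity row has value at most $(1-\epsilon^2)/\gamma+\Delta=1/\gamma$. The tasks under consideration have no demand on closed sets with $r(F)=0$. The selected tasks can therefore be added to $H$. The resulting utility is at least

$$u(H)+(1-\epsilon)^2\big(OPT-u(H)-\Lambda v\big)-\Delta v\ \ge\ (1-\epsilon)^2OPT-(\Lambda+\Delta)v\ \ge\ (1-3\epsilon)OPT .$$

There are at most $(m+1)^Q$ trials, where $Q=O(b^2\epsilon^{-4}\log^2I)$, and each takes $I^{O(b)}$ time. ∎

## 6 Conclusions

For hereditary classes of fleets, and assuming $P\ne NP$, the service model is solvable in polynomial time exactly when the height is bounded. The 0/1 resource model is solvable in polynomial time exactly when the number of agent types is bounded. A bounded number of lost capabilities per robot therefore preserves tractability in the first model and can destroy it in the second.

Between the easy and the hardest classes of the service model lies one intermediate case, represented by nested fleets. It can be approximated arbitrarily well in quasi-polynomial time, but under ETH not within any constant factor in polynomial time.

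These results locate the boundary of tractability, and the exact algorithm is not practical as stated. Its exponent is $O(h^{14})$, while the lower bound under ETH is $\Omega(h/\log h)$. We have also not determined the best polynomial time ratio for nested fleets, which under ETH lies between superconstant and $O(\log n)$. Finally, the classification of the resource model with arbitrary quantities remains open.
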